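# A Short Proof of the Asymptotic Normality of R-estimators of Principal and Common Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Hallin, Paindaveine and Verdebout on one-step R-estimators of principal and common principal components: their asymptotic representation, their asymptotic normality, and their efficiency under correctly specified radial densities. The setting is theirs. The populations are elliptical, possibly heterogeneous, with finite radial Fisher information and no moment conditions. The scores are differences of monotone square-integrable functions, the preliminary estimator is root-$n$ consistent and locally discrete, and the cross-information is nonsingular. The main step is an elementary inequality, obtained by conditioning on the radial distances. It replaces Hájek's projection theorem, contiguity and local asymptotic normality. The cross-information quantities are estimated consistently by the same method.

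*Keywords and phrases:* asymptotic linearity, common principal components, elliptical densities, Hellinger distance, ranks, R-estimation.

## 1 Introduction

The principal components of an elliptical distribution are determined by the eigenvectors of its shape matrix, and make sense whether or not moments exist. In the common principal components (CPC) model of Flury (1984), $m$ populations have the same eigenvectors but their own eigenvalues. Ordinary principal component analysis (PCA) is the case $m=1$.

Hallin, Paindaveine and Verdebout (2014), hereafter HPV, estimate these eigenvectors by adding a signed-rank correction to a preliminary estimator and orthonormalizing the result. Their main theorem is Proposition 3.2, with Proposition 4.1 as its one-sample version (we follow the working paper). It states that the estimator is asymptotically equivalent to a signed-rank statistic evaluated at the true parameter, and is therefore asymptotically normal.

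The difficulty lies in the *asymptotic linearity* of signed-rank statistics computed from estimated residuals, a type of result that goes back to Jurečková (1969). HPV import it from the appendix of Hallin *et al.* (2006). They combine it with Hájek's projection theorem, a matrix expansion from Hallin *et al.* (2010), a lemma on tangent spaces, and the Jacobian of the Gram–Schmidt map.

The established route to such linearity results involves a change of measure. The ranks are removed under the perturbed law, for which the residuals are exactly spherical. Contiguity, obtained from local asymptotic normality, carries the approximation back to the true law. A sum of independent terms with unbounded scores then remains to be expanded. General theorems based on differentiability in quadratic mean (Schick 2001; Hallin *et al.* 2015) address this last step, but leave the first two in place.

Here we work under the true law throughout. Given the radial distances of perturbed residuals, their ranks are constants and their signs are independent. The conditional bias of the signs is controlled by the Hellinger distance to sphericity. This yields an inequality (Lemma 2.1) by which the rank scores can be replaced, in one step, with a smooth compactly supported function of the distance. Taylor's formula then gives the Hájek representation and asymptotic linearity together. The matrix algebra also shortens. In the eigenbasis, the one-step correction is skew-symmetric, so that orthonormalization only has an effect of order $n^{-1}$.

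Several ingredients are classical. Reducing general scores to smooth ones by an inequality valid under alternatives is the strategy of Hájek (1968). Bounding a bias by a Hellinger distance, and that distance by Fisher information, is standard (Ibragimov and Has'minskii 1981). The use of discretized estimators is due to Le Cam; see also Kreiss (1987, Lemma 4.4). Our contribution is the conditional inequality and the proof built on it. None of the results just cited is assumed, and the only limit theorem we need beyond the law of large numbers is the central limit theorem for i.i.d. vectors.

Section 2 gives the assumptions and the linearity result. Section 3 defines the CPC estimator, correcting a sign misprint in HPV, and proves the main theorem. Section 4 treats PCA. Section 5, which the preceding sections do not use, covers line-search estimators of cross-information. The remaining proofs are in the appendix.

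## 2 Main assumptions and asymptotic linearity

Throughout, $k\ge2$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\langle A,B\rangle:=\operatorname{tr}(A'B)$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R^k)$. The canonical basis of $\mathbb R^k$ is $e_1,\dots,e_k$.

### 2.1 Elliptical densities

Let $Z$ have spherical density $p(z)\propto g(|z|)$, and let $\tilde G$ be the distribution function of $|Z|$. We write $g\in\mathcal F_a$ if $g$ is a.e. positive and locally absolutely continuous on $(0,\infty)$, if $\tilde G(1)=1/2$, and if $\varphi_g:=-\dot g/g$ satisfies

$$\mathrm E\big[(1+|Z|^2)\,\varphi_g^2(|Z|)\big]<\infty. \tag{2.1}$$

Condition (2.1) says that the radial Fisher informations for location and for shape are finite. For such $g$, the function $\tilde G$ is a $C^1$ increasing bijection from $(0,\infty)$ onto $(0,1)$.

**Assumption (A1).** The observations are
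$$X_{il}=\theta_i+\sigma_i\beta\Lambda_i^{1/2}Z_{il},\qquad l=1,\dots,n_i,\quad i=1,\dots,m.$$
The $Z_{il}$ are independent and spherical, with radial densities $g_i\in\mathcal F_a$. Here $\theta_i\in\mathbb R^k$, $\sigma_i>0$, $\beta=(\beta_1,\dots,\beta_k)\in SO_k$, and $\Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{ik})$ is positive definite with determinant one.

**Assumption (A2).** For each $j\ne h$, there is an $i$ with $\lambda_{ij}\neq\lambda_{ih}$.

The parameter $\vartheta$ collects the $\theta_i$, $\sigma_i^2$, $\Lambda_i$ and $\beta$.

### 2.2 Sample sizes and score functions

Put $n:=\sum_i n_i$. Let $\mathcal K$ be the space of differences of two nondecreasing square-integrable functions on $(0,1)$.

**Assumption (A3).** For each $i$, $n_i/n\to r_i>0$.

**Assumption (A4).** Each score function $K_i$ belongs to $\mathcal K$, is continuous, and has integral $k$.

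As is customary, we understand the square integrability in HPV's (A4) to apply to the two monotone components. Without this, $K_i$ could have thin spikes of arbitrary height at the points $1/(N+1)$, and the rank statistics would not even be tight.

With $K_g(u):=\varphi_g(\tilde G^{-1}(u))\tilde G^{-1}(u)$, which is square-integrable by (2.1), define
$$\mathcal J(K):=\int_0^1K^2,\qquad \mathcal J(K,g):=\int_0^1KK_g .$$

### 2.3 Asymptotic linearity

The signs enter through
$$W(y):=\frac{yy'}{|y|^2}-\frac1kI_k,\qquad W(0):=0,$$
which satisfies $|W|\le1$. If $U$ is uniform on the unit sphere, its odd moments vanish and
$$\mathrm E[U_aU_bU_cU_d]=\frac{\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{k(k+2)}. \tag{2.2}$$
Hence, for every vector $b$ and $k\times k$ matrix $H$, we have $\mathrm E[W(U)]=\mathrm E[W(U)\,U'b]=0$ and
$$\mathrm E[W(U)\,U'HU]=\mathcal L(H):=\frac{H+H'-\frac2k(\operatorname{tr}H)I_k}{k(k+2)}. \tag{2.3}$$

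The following inequality is the key to the proof. Its weights may depend on all the distances, and in particular on their ranks.

**Lemma 2.1.** *Let $Y_1,\dots,Y_N$ be i.i.d. with an arbitrary density $q$ on $\mathbb R^k$. Let $w_1,\dots,w_N$ be square-integrable real functions of $(|Y_1|,\dots,|Y_N|)$. Then, for every spherical density $p$,*
$$\mathrm E\Big|\frac1{\sqrt N}\sum_{l=1}^Nw_lW(Y_l)\Big|\le\Big(\frac1N\sum_{l=1}^N\mathrm Ew_l^2\Big)^{1/2}\Big(1+4N\|\sqrt q-\sqrt p\|^2\Big)^{1/2}.$$

The next lemma shows that the last factor is bounded under affine perturbations of order $N^{-1/2}$.

**Lemma 2.2.** *Let $Z$ have spherical density $p$ with $g\in\mathcal F_a$, and let $M>0$. There is a constant $C$ such that, whenever $|H|+|b|\le M$ and $0<\varepsilon\le1/(2M)$, the density $q$ of $Z+\varepsilon(HZ+b)$ satisfies $\|\sqrt q-\sqrt p\|\le C\varepsilon$.*

For vectors $y_1,\dots,y_N$, let $R_l$ be the rank of $|y_l|$ among $|y_1|,\dots,|y_N|$, with ties broken by index. For i.i.d. copies $Z_1,\dots,Z_N$ of $Z$, put
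$$S_K(y_1,\dots,y_N):=\frac1{\sqrt N}\sum_{l=1}^NK\Big(\frac{R_l}{N+1}\Big)W(y_l),\qquad T_K:=\frac1{\sqrt N}\sum_{l=1}^NK\big(\tilde G(|Z_l|)\big)W(Z_l).$$

**Proposition 2.1.** *Let $g\in\mathcal F_a$, $K\in\mathcal K$, and $Y_l:=Z_l+N^{-1/2}(HZ_l+b)$. For every $M>0$, as $N\to\infty$,*
$$\sup_{|H|+|b|\le M}\mathrm E\big|S_K(Y_1,\dots,Y_N)-T_K-\mathcal J(K,g)\mathcal L(H)\big|\to0 .$$

These three results are proved in the appendix.

## 3 R-estimation of CPC

### 3.1 One-step R-estimation

Let $S_i(\vartheta)$ be the statistic $S_{K_i}$ computed from the residuals $\Lambda_i^{-1/2}\beta'(X_{il}-\theta_i)$, $l=1,\dots,n_i$. Let $T_i$ be the sum $T_{K_i}$ computed from the $Z_{il}$, and write $\mathcal J_i:=\mathcal J(K_i,g_i)$.

**Assumption (A5).** The preliminary estimator $\hat\vartheta$ takes values in the parameter space, and

(i) $\sqrt n(\hat\vartheta-\vartheta)=O_P(1)$;

(ii) for each $M$, the number of its possible values within distance $M/\sqrt n$ of $\vartheta$ is bounded in $n$.

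For a $k\times k$ matrix $Q$, let $\hat S_i(Q)$ be the statistic $S_{K_i}$ computed from
$$(I_k+n_i^{-1/2}Q)\,\hat\Lambda_i^{-1/2}\hat\beta'(X_{il}-\hat\theta_i),\qquad l=1,\dots,n_i.$$
Thus $\hat S_i(0)=S_i(\hat\vartheta)$. A union bound turns Proposition 2.1 into the following result (see the appendix).

**Proposition 3.1.** *Let (A1), (A3) and (A5) hold, let $K_i\in\mathcal K$, and put*
$$\hat H_i:=\sqrt{n_i}\,\big(\hat\Lambda_i^{-1/2}\hat\beta'\beta\Lambda_i^{1/2}-I_k\big).$$
*Then $\hat H_i=O_P(1)$ and, for every fixed $Q$,*
$$S_i(\vartheta)=T_i+o_P(1),\qquad \hat S_i(Q)=T_i+\mathcal J_i\,\mathcal L(\hat H_i+Q)+o_P(1).$$

We now write the estimator of HPV in coordinates indexed by the pairs $j<h$. With $c_{i,jh}:=(\lambda_{ij}-\lambda_{ih})/\sqrt{\lambda_{ij}\lambda_{ih}}$, define a vector $\delta(\vartheta)$ and diagonal matrices $D$ and $B$ by
$$\delta_{jh}(\vartheta):=\sum_{i=1}^m\sqrt{\frac{n_i}{n}}\;c_{i,jh}\,[S_i(\vartheta)]_{jh},$$
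$$D_{jh}:=\sum_{i=1}^m\frac{r_i\,\mathcal J_i\,c_{i,jh}^2}{k(k+2)},\qquad B_{jh}:=\sum_{i=1}^m\frac{r_i\,\mathcal J(K_i)\,c_{i,jh}^2}{k(k+2)}.$$
In HPV's notation, $\operatorname{diag}(c_{i,jh}^2)=(\nu^{(i)})^{-1}$. Their covariance formula contains the inverse of $D$, so we also take $D$ to be nonsingular. Under (A2), this holds whenever all the $\mathcal J_i$ are positive.

For $a=(a_{jh})_{j<h}$, define a skew-symmetric matrix $\Omega(a)$ and a matrix $\mathbf G^\beta$ by
$$\Omega(a):=\sum_{j<h}a_{jh}(e_he_j'-e_je_h'),\qquad \mathbf G^\beta a:=\operatorname{vec}\big(\beta\,\Omega(a)\big).$$
The columns of $\mathbf G^\beta$ are $e_j\otimes\beta_h-e_h\otimes\beta_j$, and $(\mathbf G^\beta)'\mathbf G^\beta=2I$.

With $V_i:=\beta\Lambda_i\beta'$, the sign $U_{il}$ used by HPV is the direction of $V_i^{-1/2}(X_{il}-\theta_i)$. The direction of our residual is therefore $\beta'U_{il}$, and
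$$(\beta_h\otimes\beta_j)'(V_i^{\otimes2})^{-1/2}\operatorname{vec}(U_{il}U_{il}')=(\lambda_{ij}\lambda_{ih})^{-1/2}\,[W(\beta'U_{il})]_{jh}.$$
Their rank-based central sequence, their cross-information matrix and its Moore–Penrose inverse thus read
$$\Delta_{\vartheta;K}=\tfrac12\mathbf G^\beta\delta(\vartheta),\qquad \Gamma_{\vartheta;K,g}=\tfrac14\mathbf G^\beta D(\mathbf G^\beta)',\qquad \Gamma_{\vartheta;K,g}^-=\mathbf G^\beta D^{-1}(\mathbf G^\beta)'. \tag{3.1}$$

One sign has been corrected in (3.1). The working paper prints $\lambda_{ih}-\lambda_{ij}$ in its matrix $\mathbf L_k$, whereas the likelihood score (3.7) below requires $\lambda_{ij}-\lambda_{ih}$. With the printed sign, the one-step correction would double the preliminary error instead of cancelling it.

The construction needs consistent estimators $\hat{\mathcal J}_i$ of the $\mathcal J_i$. HPV take theirs from Hallin *et al.* (2013) and use only their consistency. We allow any consistent choice. Proposition 3.1 supplies one at once, a difference quotient in the manner of Kraft and van Eeden (1972):
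$$\hat{\mathcal J}_i:=k(k+2)\big[\hat S_i(e_1e_2')-\hat S_i(0)\big]_{12}=\mathcal J_i+o_P(1). \tag{3.2}$$
Line-search estimators are treated in Section 5.

Let $\hat D$ be obtained from $D$ by substituting $\hat\Lambda_i$, $\hat{\mathcal J}_i$ and $n_i/n$. By (3.1), the one-step update $\operatorname{vec}\tilde\beta:=\operatorname{vec}\hat\beta+n^{-1/2}\hat\Gamma^-\Delta_{\hat\vartheta;K}$ is
$$\tilde\beta=\hat\beta\big(I_k+n^{-1/2}\hat\Omega\big),\qquad \hat\Omega:=\Omega\big(\hat D^-\delta(\hat\vartheta)\big). \tag{3.3}$$
The R-estimator $\hat\beta_K$ is the Gram–Schmidt orthonormalization of $\tilde\beta$. Since $\hat\Omega$ is skew-symmetric, $\det\tilde\beta>0$, so $\hat\beta_K$ is well defined and belongs to $SO_k$.

### 3.2 Asymptotic results

The main theorem follows from Proposition 3.1 in three steps.

*The statistic at the true parameter.* The $T_i$ are independent normalized sums of centered i.i.d. matrices. By (2.2), the entries $[T_i]_{jh}$, $j<h$, are uncorrelated with variance $\mathcal J(K_i)/(k(k+2))$. Proposition 3.1 and the central limit theorem give
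$$\delta(\vartheta)\xrightarrow{\ d\ }\mathcal N(0,B). \tag{3.4}$$

*The one-step correction.* Put $A:=\sqrt n(\beta'\hat\beta-I_k)=O_P(1)$, and $a_{jh}:=A_{hj}$ for $j<h$. Orthogonality of $\beta'\hat\beta$ gives $A+A'=-n^{-1/2}A'A$, so $A=\Omega(a)+o_P(1)$. Therefore
$$[\hat H_i+\hat H_i']_{jh}=\sqrt{r_i}\Big(\sqrt{\frac{\lambda_{ih}}{\lambda_{ij}}}\,A_{hj}+\sqrt{\frac{\lambda_{ij}}{\lambda_{ih}}}\,A_{jh}\Big)+o_P(1)=-\sqrt{r_i}\,c_{i,jh}\,a_{jh}+o_P(1).$$
Proposition 3.1 with $Q=0$ and the consistency of the $\hat\Lambda_i$ now yield
$$\delta(\hat\vartheta)=\delta(\vartheta)-Da+o_P(1).$$
As $\hat D\to D$ in probability, it follows that $\hat\Omega=\Omega(D^{-1}\delta(\vartheta))-A+o_P(1)$. The preliminary error thus cancels in (3.3):
$$\sqrt n(\beta'\tilde\beta-I_k)=A+\hat\Omega+n^{-1/2}A\hat\Omega=\Omega\big(D^{-1}\delta(\vartheta)\big)+o_P(1). \tag{3.5}$$

*The orthonormalization.* By skew-symmetry, $\tilde\beta'\tilde\beta=I_k-n^{-1}\hat\Omega^2=I_k+O_P(n^{-1})$. The Gram–Schmidt procedure writes $\tilde\beta=\hat\beta_K\Xi$, where $\Xi$ is the upper triangular Cholesky factor of $\tilde\beta'\tilde\beta$. The Cholesky factor is a smooth function near $I_k$, so $\Xi=I_k+O_P(n^{-1})$ and
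$$\hat\beta_K=\tilde\beta+O_P(n^{-1}). \tag{3.6}$$

Together, (3.1) and (3.4)–(3.6) prove the theorem of HPV.

**Proposition 3.2.** *Let (A1)–(A5) hold and let $D$ be nonsingular. Let the $\hat{\mathcal J}_i$ be given by (3.2), or be any other consistent estimators of the $\mathcal J_i$. Then*
$$\sqrt n\operatorname{vec}(\hat\beta_K-\beta)=\mathbf G^\beta D^{-1}\delta(\vartheta)+o_P(1)=\Gamma_{\vartheta;K,g}^-\,\Delta_{\vartheta;K}+o_P(1).$$
*This vector is asymptotically normal with mean zero and covariance matrix*
$$\mathbf G^\beta D^{-1}BD^{-1}(\mathbf G^\beta)'=k(k+2)\,\mathbf G^\beta\operatorname{diag}\left(\frac{\sum_ir_i\,\mathcal J(K_i)\,c_{i,jh}^2}{\big(\sum_ir_i\,\mathcal J(K_i,g_i)\,c_{i,jh}^2\big)^2}\right)_{j<h}(\mathbf G^\beta)'.$$

This covariance matrix is formula (3.9) of HPV.

For efficiency, parametrize the eigenvectors locally as $\beta\exp\Omega(a)$. The log-density of $X_{il}$ is then $\log g_i\big(|\Lambda_i^{-1/2}e^{-\Omega(a)}\Lambda_i^{1/2}Z_{il}|\big)$ plus a constant. Its derivative with respect to $a_{jh}$ at $a=0$ is
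$$c_{i,jh}\,K_{g_i}\big(\tilde G_i(|Z_{il}|)\big)\,[W(Z_{il})]_{jh}. \tag{3.7}$$
The location scores are odd in $Z_{il}$. The scale and eigenvalue scores are even in each coordinate of $Z_{il}$. All of them are therefore orthogonal to (3.7).

Suppose that $K_i=K_{g_i}$ for all $i$. Then $B=D$, and by (2.2) this matrix is the limiting Fisher information per observation for $a$. The covariance matrix in Proposition 3.2 becomes $\mathbf G^\beta D^{-1}(\mathbf G^\beta)'$, the Moore–Penrose inverse of the Fisher information for $\beta$. The estimator thus attains the parametric information bound, which is the efficiency statement of HPV.

## 4 R-estimation in PCA

Nothing above requires $m\ge2$. For $m=1$, drop the index $i$ and put $\nu:=\operatorname{diag}\big(\lambda_j\lambda_h/(\lambda_j-\lambda_h)^2\big)_{j<h}$. Section 3.2 then gives the following.

**Proposition 4.1.** *Let $m=1$ and let (A1), (A2), (A4) and (A5) hold. Suppose that $\mathcal J(K,g)$ is nonzero and is estimated consistently, for instance by (3.2). Then*

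*(i) $\sqrt n\operatorname{vec}(\hat\beta_K-\beta)$ is asymptotically normal with mean zero and covariance matrix*
$$\frac{k(k+2)\,\mathcal J(K)}{\mathcal J^2(K,g)}\;\mathbf G^\beta\nu(\mathbf G^\beta)';$$

*(ii) if $K=K_g$, the estimator $\hat\beta_K$ attains the parametric information bound.*

## 5 Line-search estimation of cross-information

Hallin *et al.* (2006) and Cassart *et al.* (2010) estimate cross-information by moving the preliminary estimate in the one-step direction until the rank statistic reverses its orientation. We show that the consistency of this method also follows from Proposition 3.1.

To allow for different normalizations of shape, we specify the path only to first order. Let $Q_i(\rho)$ be any path such that, uniformly on bounded sets of $\rho\geq 0$,
$$Q_i(\rho)=-\tfrac12k(k+2)\,\rho\,\hat S_i(0)+o_P(1).$$
Define
$$h_i(\rho):=\big\langle\hat S_i(0),\hat S_i(Q_i(\rho))\big\rangle,\qquad\hat\rho_i:=\inf\{\rho>0:h_i(\rho)<0\}.$$

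**Proposition 5.1.** *Let (A1) and (A3)–(A5) hold, and let $\mathcal J_i>0$. Then $1/\hat\rho_i\to\mathcal J_i$ in probability. The same holds if $h_i$ is replaced with its linear interpolant on a fixed equally spaced grid.*

The proof, given in the appendix, uses the rearrangement argument behind the convexity of Jaeckel's (1972) dispersion function.

## A Appendix

**Proof of Lemma 2.1.** Let $\mu(r):=\mathrm E[W(Y_1)\mid|Y_1|=r]$. Given all the distances, the $w_l$ are constants, and the $W(Y_l)$ are independent with means $\mu(|Y_l|)$ and norms at most one. Hence
$$\mathrm E\Big[\Big|\sum_lw_lW(Y_l)\Big|^2\;\Big|\;|Y_1|,\dots,|Y_N|\Big]\le\sum_lw_l^2+\Big|\sum_lw_l\,\mu(|Y_l|)\Big|^2\le\Big(\sum_lw_l^2\Big)\Big(1+\sum_l\big|\mu(|Y_l|)\big|^2\Big).$$
Take square roots, then expectations, and apply the Cauchy–Schwarz inequality. It remains to show that
$$\mathrm E\big|\mu(|Y_1|)\big|^2\le4\|\sqrt q-\sqrt p\|^2. \tag{A.1}$$

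Let $\mathcal A_r$ denote averaging over the sphere of radius $r$, and put $\alpha:=\mathcal A_r[\sqrt q]$. Since $\mathcal A_r[W]=0$,
$$\mu(r)\,\mathcal A_r[q]=\mathcal A_r[Wq]=\mathcal A_r\big[W(\sqrt q-\alpha)(\sqrt q+\alpha)\big].$$
Now $\mathcal A_r[(\sqrt q+\alpha)^2]\le4\mathcal A_r[q]$. Also $\mathcal A_r[(\sqrt q-\alpha)^2]\le\mathcal A_r[(\sqrt q-\sqrt p)^2]$, because $\sqrt p$ is constant on the sphere and the mean is the best constant approximation. The Cauchy–Schwarz inequality thus gives
$$|\mu(r)|^2\,\mathcal A_r[q]\le4\,\mathcal A_r\big[(\sqrt q-\sqrt p)^2\big].$$
Integrating in polar coordinates proves (A.1). $\square$

**Proof of Lemma 2.2.** Put $s:=\sqrt p$ and $\gamma_t(z):=z+t\varepsilon(Hz+b)$ for $0\le t\le1$. Since $\varepsilon M\le1/2$, the Jacobian determinant of $\gamma_t$ is at least $2^{-k}$, and
$$1+|z|\le2\big(1+|\gamma_t(z)|\big). \tag{A.2}$$

The function $\sqrt g$ is locally absolutely continuous with derivative $-\varphi_g\sqrt g/2$. To see this, let $\tau\downarrow0$ in $\sqrt{g+\tau}$ and use dominated convergence. By (2.1), the function $v(z):=(1+|z|)\,|\nabla s(z)|$ therefore belongs to $L^2(\mathbb R^k)$.

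For $z$ outside the null set $\{\gamma_t^{-1}(0):0\le t\le1\}$, the segment from $z$ to $\gamma_1(z)$ avoids the origin. Integrating along it and using (A.2),
$$|s(\gamma_1(z))-s(z)|\le2M\varepsilon\int_0^1v(\gamma_t(z))\,dt.$$
Minkowski's inequality gives $\|s\circ\gamma_1-s\|\le2^{1+k/2}M\varepsilon\|v\|$.

Finally, let $d:=\det(I_k+\varepsilon H)=1+O(\varepsilon)$. Then $q\circ\gamma_1=p/d$, and a change of variables yields
$$\|\sqrt q-s\|=\|s-\sqrt d\;s\circ\gamma_1\|\le|1-\sqrt d|+\sqrt d\,\|s-s\circ\gamma_1\|\le C\varepsilon.\qquad\square$$

**Proof of Proposition 2.1.** It suffices to consider an arbitrary sequence $(H,b)=(H_N,b_N)$ with $|H|+|b|\le M$. Fix $\eta>0$, and choose a $C^1$ function $K_0$ with compact support in $(0,1)$ such that $\int_0^1(K-K_0)^2\le\eta^2$. Then
$$\psi(z):=K_0\big(\tilde G(|z|)\big)W(z)$$
is $C^1$ with compact support in $\mathbb R^k\setminus\{0\}$. The quantity to be bounded is $E_1+E_2+E_3$, where
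$$\begin{aligned}
E_1&:=S_K(Y_1,\dots,Y_N)-N^{-1/2}\textstyle\sum_l\psi(Y_l),\\
E_2&:=N^{-1/2}\textstyle\sum_l\big(\psi(Y_l)-\psi(Z_l)\big)-\mathcal J(K_0,g)\mathcal L(H),\\
E_3&:=T_{K_0-K}+\mathcal J(K_0-K,g)\mathcal L(H).
\end{aligned}$$
Below, $C$ depends only on $k$, $g$ and $M$.

*The term $E_1$.* It has the form considered in Lemma 2.1, with the identically distributed weights
$$w_l=(K-K_0)\Big(\frac{R_l}{N+1}\Big)+\Big[K_0\Big(\frac{R_l}{N+1}\Big)-K_0\big(\tilde G(|Y_l|)\big)\Big].$$
The $Y_l$ are i.i.d. with a density $q$, so $R_1$ is uniform on $\{1,\dots,N\}$. The first summand thus has second moment
$$\frac1N\sum_{l=1}^N(K-K_0)^2\Big(\frac l{N+1}\Big)\to\int_0^1(K-K_0)^2\le\eta^2.$$
These sums converge because the integrand is Riemann integrable on compact subintervals and is dominated, near each endpoint, by a monotone integrable function.

For the second summand, let $\tilde G_N$ be the distribution function of $|Y_1|$. Given $Y_1$, the variable $R_1-1$ is binomial with parameters $N-1$ and $\tilde G_N(|Y_1|)$. Moreover, $\sup|\tilde G_N-\tilde G|\le2\|\sqrt q-\sqrt p\|\to0$ by Lemma 2.2. Hence $R_1/(N+1)-\tilde G(|Y_1|)\to0$ in mean square. So does the second summand, as $K_0$ is Lipschitz.

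Thus $\limsup\mathrm Ew_1^2\le\eta^2$, and Lemmas 2.1 and 2.2 give $\limsup\mathrm E|E_1|\le C\eta$.

*The term $E_2$.* The differential $\dot\psi$ is uniformly continuous and, by (A.2), only the $Z_l$ in a fixed ball contribute. Taylor's formula gives
$$\frac1{\sqrt N}\sum_l\big(\psi(Y_l)-\psi(Z_l)\big)=\frac1N\sum_l\dot\psi(Z_l)[HZ_l+b]+o(1),$$
with a remainder that is uniform in the data. The average has i.i.d., uniformly bounded terms, so it is within $O(N^{-1/2})$ of its mean in $L^1$. With $U:=Z/|Z|$, integration by parts shows that this mean is
$$-\int\psi(z)\operatorname{div}\big(p(z)(Hz+b)\big)\,dz=\mathrm E\Big[\psi(Z)\Big(\varphi_g(|Z|)\big(|Z|\,U'HU+U'b\big)-\operatorname{tr}H\Big)\Big].$$
Since $U$ is uniform and independent of $|Z|$, the terms in $b$ and $\operatorname{tr}H$ vanish. By (2.3), the remaining term equals $\mathcal J(K_0,g)\mathcal L(H)$. Hence $\mathrm E|E_2|\to0$.

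*The term $E_3$.* The summands of $T_{K_0-K}$ are i.i.d. and centered, so $\mathrm E|T_{K_0-K}|^2\le\eta^2$. Also $|\mathcal J(K_0-K,g)|\le\eta\,\mathcal J(K_g)^{1/2}$. Hence $\mathrm E|E_3|\le C\eta$.

Since $\eta$ is arbitrary, the result follows. $\square$

**Proof of Proposition 3.1.** The statistic $S_K$ is unchanged by a common rescaling of its arguments. The first expansion is therefore Proposition 2.1 with $H=0$ and $b=0$.

After division by $\sigma_i$, the vectors defining $\hat S_i(Q)$ are $Z_{il}+n_i^{-1/2}(HZ_{il}+b)$, where
$$H=\hat H_i+Q+n_i^{-1/2}Q\hat H_i,\qquad b=\frac{\sqrt{n_i}}{\sigma_i}\,(I_k+n_i^{-1/2}Q)\,\hat\Lambda_i^{-1/2}\hat\beta'(\theta_i-\hat\theta_i).$$
On the event $\sqrt n|\hat\vartheta-\vartheta|\le M$, both $\hat H_i$ and $(H,b)$ are bounded, uniformly for large $n$. By (A5)(ii), they also range over deterministic sets of bounded cardinality. Markov's inequality and a union bound show that the remainder in Proposition 2.1 is $o_P(1)$ on this event. By (A5)(i), the event has probability arbitrarily close to one for large $M$. As $H=\hat H_i+Q+o_P(1)$, the second expansion follows. $\square$

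**Proof of Proposition 5.1.** Drop the index $i$ and write $N:=n_i$. We first show that, for every $M$,
$$\sup_{|Q|\le M}\big|\hat S(Q)-\hat S(0)-\mathcal J\mathcal L(Q)\big|=o_P(1). \tag{A.3}$$
By linearity in $K$, we may assume for this purpose that $K$ is nondecreasing.

Let $y_l$ be the estimated residuals. By (A5), they are all nonzero with probability tending to one. Put $P_Q:=I_k+N^{-1/2}Q$ and
$$\ell_l(Q):=\log|P_Qy_l|-k^{-1}\log\det P_Q.$$
The gradient of $\ell_l$ is $N^{-1/2}W(P_Qy_l)(P_Q')^{-1}$. Its second derivatives are $O(N^{-1})$, uniformly in $y_l$ and in $|Q|\le M+1$.

Let $w_l(Q)$ be the rank score given to observation $l$ in $\hat S(Q)$. These scores are ordered like the $\ell_l(Q)$, so the rearrangement inequality gives
$$\sum_l\big(w_l(Q_2)-w_l(Q_1)\big)\big(\ell_l(Q_2)-\ell_l(Q_1)\big)\ge0.$$
Expand $\ell_l$ about $Q_2$ in the terms containing $w_l(Q_2)$, and about $Q_1$ in the others. Since $N^{-1}\sum_l|w_l|$ is bounded, the map
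$$F(Q):=\hat S(Q)(P_Q')^{-1}-\hat S(0)-\mathcal J\mathcal L(Q)$$
satisfies, on the ball of radius $M+1$ and for a nonrandom constant $C$,
$$\langle Q_2-Q_1,\,F(Q_2)-F(Q_1)\rangle\ge-C|Q_2-Q_1|^2.$$

Fix $\eta\in(0,1)$ and a finite $\eta/2$-net of that ball. If $|Q_1|\le M$ and $F(Q_1)\ne0$, choose $Q_2$ in the net within $\eta/2$ of $Q_1+\eta F(Q_1)/|F(Q_1)|$. Then
$$\tfrac\eta2|F(Q_1)|\le\langle Q_2-Q_1,F(Q_1)\rangle\le2\eta|F(Q_2)|+4C\eta^2.$$
By Proposition 3.1, $F=o_P(1)$ at each point of the net. Hence $\sup_{|Q|\le M}|F(Q)|\le8C\eta+o_P(1)$. Since $\eta$ is arbitrary and $P_Q\to I_k$ uniformly, (A.3) follows.

Return to the original score $K$. By (A.3), and because $\hat S(0)$ is symmetric with trace zero,
$$h(\rho)=(1-\rho\mathcal J)\,|\hat S(0)|^2+o_P(1), \tag{A.4}$$
uniformly on bounded sets. Linear interpolation preserves this expansion.

Finally, $[\hat S(0)]_{12}=[T]_{12}+\mathcal J[\mathcal L(\hat H)]_{12}+o_P(1)$. The first term has a nondegenerate normal limit. With probability arbitrarily close to one, the second lies in a deterministic set of bounded cardinality. A union bound therefore gives
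$$\lim_{\eta\downarrow0}\,\limsup_{n\to\infty}\,\mathrm P\big(|\hat S(0)|\le\eta\big)=0.$$
We may thus divide (A.4) by $|\hat S(0)|^2$, and conclude that $\hat\rho\to1/\mathcal J$ in probability. $\square$
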